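# Exact Monte Carlo in a Fixed Number of Holonomic Steps

Claude

*Autonomous unpublished manuscript*

**Abstract**

Samplers built from Dacorogna–Moser flows stop after a number of steps that is known in advance, but they use the normalizing constant $Z(\theta)$ of the target. We determine when an exact sampler with a fixed number of steps can avoid this constant, within the following model. A setup computes finitely many analytic functions of the parameter $\theta$. The sampler then performs semialgebraic operations and makes random choices whose densities or biases are piecewise holonomic, such as Gaussian draws and coins with bias $\min(1,e^{-u})$. It may not store transcendental functions of random quantities. For bounded piecewise holonomic likelihoods whose score is available to the setup, we prove that an exact sampler exists on some parameter interval if and only if the setup can obtain $Z'/Z$ by differentiation and algebra. No complexity assumption is used. In this model, setups built from elementary functions and indefinite integrals cannot sample any lattice $\phi^4$ model in a variable external field. They can sample the von Mises–Fisher family on the unit sphere of $\mathbb R^p$ exactly when $p$ is odd.

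**Keywords:** Exact sampling; Normalizing constants; Differential Galois theory

## 1 Introduction

Let $\nu$ be a reference probability measure on $\mathbb R^d$ with density $g$, and consider the targets

$$\mu_\theta(dx)=\frac{\ell(x,\theta)}{Z(\theta)}\,\nu(dx),\qquad Z(\theta)=\int \ell(x,\theta)\,\nu(dx). \tag{1}$$

The real parameter $\theta$ may be an observation, a covariate or a natural parameter. Brown and Rosenthal [2025] propose to sample such a target by discretizing a Dacorogna–Moser flow along $(1-t)\nu+t\mu_\theta$. The number of iterations is then fixed beforehand, and no convergence diagnostic is needed. However, the velocity of the flow involves $Z$. They regard this as the main drawback of the method and hope that it can be removed.

If a small error is tolerated and $\ell$ is bounded, truncated rejection sampling already avoids $Z$. We study the ideal that the flow approximates, namely an exact sample at a deterministic time. Can any construction deliver this without knowing $Z$?

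Our main result, Theorem 1, answers this question for a class of programs that includes fixed-length runs of the usual Metropolis–Hastings algorithms on polynomial potentials. The program knows the formula for $\ell$, which is assumed bounded and piecewise holonomic. It starts with a setup that evaluates finitely many functions of $\theta$, algebraic over a chosen differential field $\mathbb F$ that contains the score $\partial_\theta\log\ell(x,\cdot)$. We prove that an exact sampler with a fixed number of steps exists on some interval if and only if

$$m(\theta)=Z'(\theta)/Z(\theta)$$

is algebraic over $\mathbb F$. In an exponential family, $m$ is the mean of the sufficient statistic. So such a sampler exists only when this mean can be computed without simulation. Conversely, the mean is enough, and the setup need not compute $Z$. Differential Galois theory then decides concrete cases, including some in arbitrary dimension.

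Perfect simulation methods generally have unbounded running times [Propp and Wilson, 1996, Huber, 2008]. Generators without loops were studied by Kronmal and Peterson [1981], whose acceptance–complement method we use, and by Devroye [1996]. Recently Devroye [2026] gave one for every normalized log-concave density on $\mathbb R$ with known mode. Greaves [2026] gave one for the gamma family that avoids the gamma function. Lower bounds for fixed budgets, such as those of Block and Polyanskiy [2023] and Vence-Nogueira [2026], restrict the sampler to proposed points or to a black box. They do not apply to a program designed for one explicit family.

The proof combines two classical ideas. The first is that integrals of holonomic functions are holonomic [Bernstein, 1972, Lipshitz, 1988, Oaku, 2013], which Nakayama et al. [2011] used to compute normalizing constants. The second is that reciprocals and logarithmic derivatives of holonomic functions are rarely holonomic [Harris and Sibuya, 1985, Singer, 1986]. We prove the versions that we need. The new contribution is the criterion for sampling, in both directions, together with its consequences.

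The model has a real limitation. Transcendental functions of random quantities may serve as densities and coin biases, but their values may not be stored for further computation. In particular, we do not cover powers $x^\theta$ of a random $x$, the generator of Greaves, or logistic regression with a Gaussian prior. Remark 11 shows that some restriction of this kind is necessary.

Section 2 defines the model, states the criterion and constructs the sampler. Section 3 proves that the criterion is necessary. Section 4 applies it to polynomial potentials, Bayesian posteriors and directional distributions, and Section 5 discusses what remains open.

## 2 Monte Carlo with a fixed number of steps

An analytic function on an open subset of $\mathbb R^n$ is *holonomic* if its partial derivatives of all orders span a finite-dimensional space over the rational functions. Sums and products of holonomic functions are holonomic. A map is *semialgebraic* if its graph is a finite Boolean combination of real polynomial inequalities. Such a map is analytic and algebraic off the zero set of some nonzero polynomial.

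Call a Borel function $f:\mathbb R^n\to\mathbb R$ *admissible* if, for every semialgebraic map $\sigma:\mathbb R^p\to\mathbb R^n$, there is a polynomial $q\neq0$ such that $f\circ\sigma$ is holonomic on $\{q\ne0\}$. This is our precise meaning of piecewise holonomic. Admissible functions form a ring that contains the semialgebraic functions and is stable under semialgebraic substitutions.

Every $u:\mathbb R\to\mathbb R$ that is holonomic off a finite set is admissible. To see this, restrict to one of the finitely many connected pieces on which $\sigma$ is analytic. Either $\sigma$ is constant there, or the preimage of the finite set lies in an algebraic hypersurface. Off that hypersurface, the derivatives of $u\circ\sigma$ are combinations of finitely many $u^{(j)}\circ\sigma$, with coefficients in the finite extension $\mathbb R(y,\sigma)$ of $\mathbb R(y)$. Thus exponentials, logarithms, sines, fixed powers, the error function and Bessel functions are all admissible.

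Let $\Theta$ be a bounded open interval. A *fixed-time program* starts with the vector of registers $y=\varphi(\theta)$. Here the *setup* $\varphi:\Theta\to\mathbb R^n$ is analytic and has $\theta$ as its first coordinate. The program then makes a fixed finite sequence of steps of three kinds.

1. Replace $y$ by $\sigma(y)$, where $\sigma$ is semialgebraic.
2. Append a random vector with Lebesgue density $k(y,\cdot)$. Here $k\geq0$ is admissible and $\int k(y,\xi)\,d\xi=1$ for all $y$.
3. Append a random bit with mean $p(y)$. Here $p$ is bounded and admissible, and $p(y)\in[0,1]$ almost surely for the parameter values at which the program is run.

A *sample* consists of $d$ designated final registers. An *estimator* is a bounded admissible function of the final registers. Branching is included, since indicators of semialgebraic sets are admissible. Arbitrary real constants are also allowed.

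For a polynomial log-density, the model contains any fixed number of random-walk Metropolis, Metropolis-adjusted Langevin or leapfrog Hamiltonian updates. For semialgebraic $g$ and $\ell$, it contains importance resampling and the discretized flows of Brown and Rosenthal [2025] with a fixed quadrature rule. By Theorem 3 below, a program may even flip a coin whose bias is proportional to $Z(\theta)$.

Let $\mathbb F$ be a field of real meromorphic functions on $\Theta$ that contains $\mathbb R(\theta)$ and is closed under differentiation. We make the following assumption on (1).

**(A)** The density $g$ is admissible, and $\ell\ge0$ is bounded and admissible, with $\ell=0$ for $\theta\notin\Theta$. For some open box $B\subset\mathbb R^d$, the functions $g$ and $\ell$ are continuous and positive on $B$ and $B\times\Theta$ respectively. Moreover, $\partial_\theta\log\ell(x,\cdot)\in\mathbb F$ for every $x\in B$.

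Theorem 3 shows that $Z$ is then holonomic off a finite set. After shrinking $\Theta$, we take $Z$ to be analytic on $\Theta$.

**Theorem 1.** *Assume (A), and consider fixed-time programs whose setup has coordinates algebraic over $\mathbb F$. The following are equivalent.*

*(a) Some such program samples exactly from $\mu_\theta$ for uncountably many $\theta$.*

*(b) Some such program has an estimator with mean $1/Z(\theta)$ for uncountably many $\theta$.*

*(c) Some such program has an estimator with mean $m(\theta)$ for uncountably many $\theta$.*

*(d) The function $m=Z'/Z$ is algebraic over $\mathbb F$.*

*When (d) holds, there is a finite set such that programs as in (a)–(c) exist on every compact subinterval of $\Theta$ that avoids it.*

The parameter has to vary, since a single value of $Z$ can be stored as a constant. A family with several parameters can be tested by restricting it to a line. We prove sufficiency now and necessity in Section 3.

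*Proof that (d) implies (a), (b) and (c).* For some $r\ge1$, the vector $z=(Z,Z',\dots,Z^{(r-1)})$ satisfies $z'=Az$ with a rational matrix $A$. Let $J\subset\Theta$ be a compact interval containing no pole of $A$. Solve the adjoint system $w'=-A^{T}w$ on $J$, with $\langle w,z\rangle=1$ at one point. The inner product is constant, so

$$\frac1{Z(\theta)}=\sum_{j=0}^{r-1}w_j(\theta)\,\frac{Z^{(j)}(\theta)}{Z(\theta)},\qquad\theta\in J. \tag{2}$$

Each $Z^{(j)}/Z$ is a polynomial in $m$ and its derivatives, and so is algebraic over $\mathbb F$. Put these ratios and $m$ in the setup. Each $w_j$, extended by zero outside $J$, is admissible. After cutting off the registers to a large box, the right side of (2) is a bounded admissible function of the registers. This proves (b), and (c) is immediate.

For (a), write $\rho_\theta=\ell(\cdot,\theta)/Z(\theta)$. Choose a nondegenerate compact box $B'\subset B$ and put $\rho_*=\mathbf 1_{B'}/\nu(B')$. There are constants $a\in(0,1)$ and $b\ge1$ with

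$$a\rho_*\le\rho_\theta\le b\qquad(\theta\in J).$$

A trial draws $Y\sim\nu$ and accepts it with probability $(\rho_\theta(Y)-a\rho_*(Y))/b$. By (2), this coin is allowed. The trial succeeds with the known probability $p=(1-a)/b$, and an accepted point has $\nu$-density $(\rho_\theta-a\rho_*)/(1-a)$.

Choose $n$ with $(1-p)^n\le a$. With probability $(1-a)/(1-(1-p)^n)$, run $n$ independent trials and return the first accepted point if there is one. In every other case, return a draw from $\rho_*\nu$. An accepted point is returned with probability exactly $1-a$. The output therefore has $\nu$-density $(\rho_\theta-a\rho_*)+a\rho_*=\rho_\theta$. □

**Remark 2.** Allow a program with such a setup to loop, and suppose that it samples exactly for all $\theta\in\Theta$. If (d) fails, its running time is an unbounded random variable for all but countably many $\theta$. Otherwise one integer would bound the running time for uncountably many $\theta$, and stopping at that time would give (a).

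## 3 Monte Carlo expectations and linear differential equations

We first show that a random step preserves admissibility. A statement that holds almost everywhere would not suffice, because the setup traces out a curve in the space of registers. The proof uses the method of complex powers of Bernstein [1972] and the dimension count of Lipshitz [1988]. See Oaku [2013] for closely related closure results.

**Theorem 3.** *Let $k$ and $f$ be admissible on $\mathbb R^n\times\mathbb R^l$. Assume that $f$ is bounded and that $k(y,\cdot)$ is a probability density for every $y$. Then*

$$I(y)=\int k(y,\xi)f(y,\xi)\,d\xi$$

*is bounded and admissible.*

*Proof.* The function $I$ is bounded and Borel. The hypotheses survive a semialgebraic substitution in $y$, so it suffices to prove that $I$ is holonomic off an algebraic hypersurface.

Put $u=kf$, $z=(y,\xi)$ and $N=n+l$. Choose a nonzero polynomial $q\ge0$ such that $k$ and $f$ are holonomic on $\{q\neq0\}$. After multiplying $q$ by a suitable square, there is a finite vector $v$ of derivatives of $u$, with $v_1=u$, such that

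$$q\,\partial_jv=A_jv\quad\text{on }\{q\ne0\} \tag{3}$$

for polynomial matrices $A_1,\dots,A_N$.

*Step 1: continuity.* Suppose that $q(y_0,\cdot)$ is not the zero polynomial. As $y\to y_0$, both $k(y,\xi)$ and $f(y,\xi)$ converge to their values at $y_0$ for almost every $\xi$. By Scheffé's lemma, $k(y,\cdot)\to k(y_0,\cdot)$ in $L^1$. Since $f$ is bounded, $I$ is continuous at $y_0$. Thus $I$ is continuous off an algebraic hypersurface.

*Step 2: a dimension bound.* The function $u$ is locally integrable, so it defines a distribution on $\mathbb R^N$. Let $\mathcal W_r$ be the span of the operators $z^\alpha\partial^\beta$ with $|\alpha|+|\beta|\le r$. We claim that, as a space of distributions,

$$\dim\mathcal W_ru\le Cr^N\qquad(r\ge1). \tag{4}$$

Let $s>2r+1$ be real. By (3), the restrictions to $\{q\ne0\}$ of the elements of $\mathcal W_r(q^su)$ lie in the span of the functions $q^{s-r}z^\gamma v_i$ with $|\gamma|\le cr$. The constant $c$ depends on neither $r$ nor $s$, so this span has dimension at most $Cr^N$.

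Restriction is injective on $\mathcal W_r(q^su)$. Indeed, for $P\in\mathcal W_r$ the Leibniz rule gives $P(q^su)=q^{s-r}\widetilde Pu$, where $\widetilde P$ has polynomial coefficients and order at most $r$. Suppose this vanishes on $\{q\neq0\}$. Then $\widetilde Pu$ is a distribution of order at most $r$ supported on $\{q=0\}$. The function $q^{s-r}$ is $C^r$, and all its derivatives up to order $r$ vanish on that set. The product is therefore zero [Hörmander, 1990, Theorem 2.3.3].

Hence $\dim\mathcal W_r(q^su)\le Cr^N$ for $s>2r+1$. Take more than $Cr^N$ operators $P_i\in\mathcal W_r$ and equally many test functions $\psi_j$. With $P^T$ denoting the formal transpose,

$$\det\left(\int q^s\,u\,P_i^{T}\psi_j\,dz\right)_{i,j}$$

is holomorphic on $\operatorname{Re}s>0$ and vanishes for large real $s$. It vanishes identically. Letting $s\downarrow0$ and using dominated convergence proves (4).

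*Step 3: eliminating $\xi$.* Fix $j\le n$. The number of operators $y^\alpha\partial_\xi^\beta\partial_{y_j}^{\,i}$ in $\mathcal W_r$ grows like $r^{N+1}$. By (4), there is a relation

$$\sum_\beta\partial_\xi^\beta P_\beta(y,\partial_{y_j})\,u=0$$

in which not every $P_\beta$ is zero. For a test function $\psi(y)$, put $u_\beta(\xi)=\int u\,P_\beta^T\psi\,dy$. These functions are in $L^1(\mathbb R^l)$, so their Fourier transforms are continuous, and

$$\sum_\beta(i\omega)^\beta\,\widehat u_\beta(\omega)=0.$$

Let $h$ be the least $|\beta|$ with $P_\beta\ne0$. Choose a real vector $\omega_0$ such that $P=\sum_{|\beta|=h}\omega_0^\beta P_\beta$ is nonzero. Substitute $\omega=t\omega_0$, divide by $(it)^h$ and let $t\to0$. This gives $\int I\,P^T\psi\,dy=0$. Thus $I$ satisfies, as a distribution, a nontrivial linear differential equation in $y_j$ whose coefficients are polynomials in $y$.

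*Step 4: regularity.* Remove the zero sets of the leading coefficients of these $n$ equations. By induction on the order, every derivative of $I$ is a combination of finitely many fixed derivatives, with rational coefficients regular on the remaining set. These fixed derivatives form a vector $w$ with $\partial_jw=B_jw$. Then

$$\Delta w=\sum_j(\partial_jB_j+B_j^2)\,w,$$

so $w$ is analytic by elliptic regularity. Hence $I$ agrees almost everywhere with a holonomic function. By Step 1, they agree everywhere off an algebraic hypersurface. □

**Corollary 4.** *Let $Y$ be the final registers of a fixed-time program with setup $\varphi$, and let $f(y,x)$ be bounded and admissible. There is a bounded admissible $H$ such that*

$$\mathbb E_\theta f(Y,x)=H(\varphi(\theta),x)$$

*for every $x$ and every $\theta$ at which the program is run.*

*Proof.* Take conditional expectations backwards through the program. A step of the first kind is a semialgebraic substitution, and a step of the second kind is covered by Theorem 3. A step of the third kind replaces $f$ by $p(y)f((y,1),x)+(1-p(y))f((y,0),x)$. □

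### 3.1 Differential equations along the setup

Call an analytic function on a subinterval of $\Theta$ *$\mathbb F$-finite* if its derivatives span a finite-dimensional space over $\mathbb F$. On a given interval, these functions form a ring that is closed under differentiation.

**Lemma 5.** *Let $H(y,x)$ be admissible, let $\varphi$ be a setup algebraic over $\mathbb F$, and let $\beta$ be a multi-index. Let $S\subset\Theta$ be uncountable. There are a point $x_0\in B$ and an interval $J$, with $J\cap S$ uncountable, such that $H(\varphi(\theta),x)$ is analytic near $J\times\{x_0\}$ and*

$$\theta\mapsto\partial_x^\beta H(\varphi(\theta),x_0)$$

*is $\mathbb F$-finite on $J$.*

*Proof.* Choose a transcendence basis $\eta=(\eta_1,\dots,\eta_p)$ over $\mathbb R$ among the coordinates of $\varphi$. Outside a countable set of parameters, every other coordinate is a simple root of its minimal polynomial over $\mathbb R(\eta)$. Apply the implicit function theorem at a condensation point of $S$ in $\Theta$ outside this set. It gives a semialgebraic map $\sigma$ with $\varphi=\sigma\circ\eta$ on an interval that meets $S$ in an uncountable set.

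The function $H(\sigma(y),x)$ is holonomic off a hypersurface $\{q=0\}$. After multiplying $q$ by a further polynomial, its derivative $\partial_x^\beta$ is the first coordinate of a vector $v$ that satisfies a system of the form (3). Choose $x_0\in B$ such that $q(\cdot,x_0)$ is not the zero polynomial.

By algebraic independence, $q(\eta(\theta),x_0)$ has only isolated zeros. Some interval $J$ free of these zeros still meets $S$ in an uncountable set. By the chain rule, $v(\eta(\theta),x_0)$ satisfies a linear differential system on $J$ with coefficients in $\mathbb F(\varphi)$. This field is closed under differentiation and has finite degree over $\mathbb F$, which proves the claim. □

We use the following facts from Picard–Vessiot theory [van der Put and Singer, 2003, Chapter 1]. Take a linear differential equation over a differential field of meromorphic functions containing $\mathbb C$. Let $\mathbb L$ be the field generated by a full set of local solutions and their derivatives. Let $R$ be the ring generated over the base field by the same functions and the inverse of their Wronskian.

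- The differential automorphisms of $\mathbb L$ over the base field form a linear algebraic group $G$. The elements fixed by $G$ form the base field, and those fixed by its identity component $G^\circ$ are the elements algebraic over it.
- The ring $R$ has no nonzero proper ideal that is closed under differentiation.
- Every element of $R$ lies in a finite-dimensional rational representation of $G$.

The next lemma is known [Harris and Sibuya, 1985, Singer, 1986]. We include its short proof.

**Lemma 6.** *If $Z$ has no zeros and both $Z$ and $m=Z'/Z$ are $\mathbb F$-finite on an interval, then $m$ is algebraic over $\mathbb F$.*

*Proof.* Apply the facts above, over $\mathbb F(i)$, to an equation satisfied by both $Z$ and $m$. Since $Z'=mZ$ and $m\in R$, the ideal $ZR$ is closed under differentiation. Hence $1/Z\in R$.

Choose finite-dimensional $G$-stable spaces containing $Z$ and $1/Z$. For all but countably many points $t$, no element of these spaces has a pole at $t$. For such $t$, the function

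$$\chi_t(\tau)=\frac{\tau(Z)(t)}{Z(t)}$$

is regular on $G^\circ$ and equals $1$ at the identity. It has the regular inverse $\tau\mapsto Z(t)\,\tau(1/Z)(t)$. An invertible regular function on a connected linear algebraic group that equals $1$ at the identity is a character [Rosenlicht, 1961].

There are only countably many characters, so one character $\chi$ occurs for uncountably many $t$. By analyticity, $\tau(Z)=\chi(\tau)Z$ for all $\tau\in G^\circ$. Thus $G^\circ$ fixes $m$. □

*Completion of the proof of Theorem 1.* Under (c), Corollary 4 and Lemma 5 with $\beta=0$ show that $m$ agrees with an $\mathbb F$-finite function at uncountably many points of an interval. By analyticity, $m$ is $\mathbb F$-finite there. Under (b), the same argument applies to $1/Z$.

Under (a), apply Corollary 4 to the indicator that the sample is coordinatewise at most $x$. Then $H(\varphi(\theta),\cdot)$ is the distribution function of $\mu_\theta$ for uncountably many $\theta$. Lemma 5 with $\beta=(1,\dots,1)$, together with analyticity, shows that the density

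$$\theta\mapsto g(x_0)\,\ell(x_0,\theta)/Z(\theta)$$

is $\mathbb F$-finite on an interval. By (A), $1/\ell(x_0,\cdot)$ satisfies a first-order linear equation over $\mathbb F$. So $1/Z$ is again $\mathbb F$-finite.

The function $Z$ is holonomic, and $m=Z'\cdot(1/Z)$. In all three cases, therefore, both $Z$ and $m$ are $\mathbb F$-finite on an interval. Lemma 6 gives an algebraic equation for $m$, and this equation extends to $\Theta$ by analyticity. □

## 4 Examples

A function is *Liouvillian* if, on some interval, it lies in a field obtained from $\mathbb C(\theta)$ by finitely many adjunctions of algebraic functions, primitives and exponentials of primitives. This class contains the elementary functions, the error function, polylogarithms and their compositions. We call a family *samplable* with a class of setups if statement (a) of Theorem 1 holds for a setup in that class.

**Corollary 7.** *Assume (A) with $\mathbb F=\mathbb R(\theta)$. The family is samplable with a Liouvillian setup if and only if $Z$ is Liouvillian. It is samplable with an elementary setup if and only if $Z'/Z$ is elementary.*

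*Proof.* Both classes are closed under field operations, differentiation and algebraic extension. For necessity, apply Theorem 1 to the field generated by the setup and its derivatives. For sufficiency, use the field generated by $\theta$, $m$ and the derivatives of $m$. Finally, $m$ is Liouvillian exactly when $Z=\exp\int m$ is. □

We also need the classical solvability theorem [van der Put and Singer, 2003, Section 1.5]. If a Liouvillian function $Z$ solves a linear equation over $\mathbb C(\theta)$ with Galois group $G$, then $G^\circ$ acts on the span of the conjugates of $Z$ through a solvable group.

### 4.1 Polynomial potentials

Let $V$ be a real polynomial on $\mathbb R^d$ of degree $D$, with top homogeneous part $V_D$. For a nonzero $e\in\mathbb R^d$, consider

$$\mu_\theta(dx)\propto\exp\big(\theta\langle e,x\rangle-V(x)\big)\,dx. \tag{5}$$

When $V$ is quadratic and $V_2$ is positive definite, one Gaussian draw suffices.

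**Theorem 8.** *Assume that $D\ge4$, that $V_D>0$ on $\mathbb R^d\setminus\{0\}$, and that $\nabla V_D$ has no zero in $\mathbb C^d\setminus\{0\}$. Then (5) is not samplable with a Liouvillian setup.*

*If $d=1$, this remains true when the setup may also solve homogeneous linear differential equations of order at most $D-2$ whose coefficients it has already computed.*

The first statement covers $V(x)=\sum_ix_i^4+Q(x)$ for every polynomial $Q$ of degree at most three, and hence every finite lattice $\phi^4$ model. By the second, a quartic double well remains out of reach even if the setup can evaluate Bessel, Airy and Gauss hypergeometric functions with fixed indices.

*Proof.* Assumption (A) holds with $g$ standard normal. Define the entire functions

$$M_\alpha(\theta)=\int x^\alpha e^{\theta\langle e,x\rangle-V(x)}\,dx,$$

so that $Z$ is a constant multiple of $M_0$. By the Nullstellensatz, there is $h\ge D$ such that every monomial $x^\alpha$ of degree $h+1$ equals $\sum_ip_i\,\partial_iV_D$, with $p_i$ homogeneous of degree $h+2-D$. Integration by parts lets us replace this monomial, under the integral, by

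$$\sum_i\big[\partial_ip_i+\theta e_ip_i-p_i\,\partial_i(V-V_D)\big].$$

Hence $z=(M_\alpha)_{|\alpha|\le h}$ satisfies a system

$$z'=(A+\theta\widetilde A)z \tag{6}$$

with constant matrices. Here $A_{\alpha\beta}=0$ unless $|\beta|\le|\alpha|+1$, and $\widetilde A_{\alpha\beta}=0$ unless $|\beta|=|\alpha|+2-D$.

For $T\geq1$, put $\lambda=T^{1/(D-1)}$ and rescale $z_\alpha$ by $\lambda^{-|\alpha|}$. The coefficient matrix then has norm $O(\lambda)$ on $|\theta|\le T$. By Grönwall's inequality, every solution of (6) is entire of order at most $D/(D-1)<2$.

The field generated by these solutions consists of meromorphic functions on $\mathbb C$. An algebraic function that is meromorphic on $\mathbb C$ is rational, so the Galois group of (6) is connected.

Suppose that $Z$ is Liouvillian. By the solvability theorem and the Lie–Kolchin theorem, the span of its conjugates has a basis $y_1,\dots,y_r$ in which the group acts triangularly. Let $W_j$ be the Wronskian of $y_1,\dots,y_j$, with $W_0=1$. The group multiplies $W_j$ by scalars, so $W_j'/W_j$ is rational. Thus $W_j$ is entire of order less than $2$ and has finitely many zeros. By Hadamard's theorem, it is a polynomial times $e^{c_j\theta}$.

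The monic operator annihilating $y_1,\dots,y_r$ factors as

$$(\partial-a_r)\cdots(\partial-a_1),\qquad a_j=\frac{W_j'}{W_j}-\frac{W_{j-1}'}{W_{j-1}}.$$

Each $a_j$ is bounded at infinity. Grönwall's inequality now gives $Z(\theta)=O(e^{C\theta})$ as $\theta\to+\infty$. This is false, because $\langle e,x\rangle$ is unbounded above and $e^{-V}>0$. Corollary 7 proves the first statement.

Now let $d=1$ and put $n=D-1$, which is odd. Integration by parts gives $V'(\partial)Z=\theta Z$. For a polynomial $P$ of odd degree $n\geq3$, the Galois group of $P(\partial)-\theta$ contains $\mathrm{SL}_n$ [Katz, 1987, Section 4.2].

We argue as in Singer [1985]. The setup lies in a tower of Picard–Vessiot extensions, each with a group of dimension at most $(n-1)^2$. At each stage, the Galois group of our equation is replaced by a closed normal subgroup of codimension at most $(n-1)^2<n^2-1$. Proper closed normal subgroups of $\mathrm{SL}_n$ are finite, so the group still contains $\mathrm{SL}_n$ at the top of the tower. If $m$ were algebraic over that field, $\mathrm{SL}_n$ would fix $m$ and so preserve the line $\mathbb CZ$. This is impossible, and Theorem 1 applies. □

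### 4.2 Bayesian posteriors

In our next example the density is semialgebraic. A program may therefore evaluate it and its derivatives at random points, and combine the values in any semialgebraic way.

**Corollary 9.** *Let a location parameter have a Student $t_n$ prior, and let $\theta$ be one observation of it with $t_n$ noise of the same scale, where $n$ is a positive integer. The posterior is samplable with a Liouvillian setup if and only if $n$ is odd.*

*Proof.* Put $s=(n+1)/2$. After rescaling,

$$Z(\theta)\propto\int(1+x^2)^{-s}\big(1+(x-\theta)^2\big)^{-s}dx.$$

For odd $n$, the residue theorem shows that $Z$ is rational. In general, use the identity

$$(AB)^{-s}\propto\int_0^1[t(1-t)]^{s-1}[tA+(1-t)B]^{-2s}\,dt,$$

integrate over $x$, and substitute $u=4t(1-t)$. This gives

$$Z(\theta)\propto\int_0^1\frac{u^{s-1}(1-u)^{-1/2}}{(1+u\theta^2/4)^{2s-1/2}}\,du\ \propto\ {}_2F_1(a,b;c;-\theta^2/4),$$

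where $a=2s-\tfrac12$, $b=s$ and $c=s+\tfrac12$.

For even $n$, none of $a,b,c-a,c-b$ is an integer, so the hypergeometric equation has irreducible monodromy [Beukers and Heckman, 1989]. Since $c$ is an integer, the monodromy at $0$ is unipotent. It is not the identity, since the monodromy group would then be cyclic and hence reducible.

Thus $G^\circ$ contains a nontrivial unipotent matrix. If $G^\circ$ were solvable, it would preserve exactly one line. That line would be preserved by $G$, contradicting irreducibility. The substitution $-\theta^2/4$ is algebraic, so $Z$ is not Liouvillian. Apply Corollary 7. □

A small generalized linear model separates elementary from Liouvillian setups. Take binary regression with the $t_2$ link $F(u)=\tfrac12+u/(2\sqrt{2+u^2})$ and a standard normal prior on one coefficient. Observe the responses $0$ and $1$ at the same covariate $\theta>0$. Then

$$\ell(x,\theta)=\frac{1}{4+2\theta^2x^2},\qquad Z(\theta)=\frac{c\,M(c)}4,\qquad c=\frac{\sqrt2}{\theta},$$

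where $M(c)=e^{c^2/2}\int_c^\infty e^{-u^2/2}du$ is the Mills ratio. We have $M'/M=c-1/M$, and $M$ is not elementary by Liouville's theorem. By Corollary 7, no elementary setup suffices. A setup that can also evaluate the error function does.

### 4.3 Directional and generalized inverse Gaussian distributions

**Corollary 10.** *Consider Liouvillian setups and $\theta>0$.*

*(i) The von Mises–Fisher family with concentration $\theta$ on the unit sphere of $\mathbb R^p$, $p\ge2$, is samplable if and only if $p$ is odd.*

*(ii) For fixed $\lambda\in\mathbb R$, the family on $(0,\infty)$ with densities proportional to $x^{\lambda-1}e^{-\theta(x+1/x)/2}$ is samplable if and only if $\lambda\in\mathbb Z+\tfrac12$.*

*Proof.* In (i), it is equivalent to sample the coordinate along the mean direction, since the remaining direction is a normalized Gaussian vector. This coordinate has density proportional to $e^{\theta x}(1-x^2)^{(p-3)/2}$ on $(-1,1)$. Hence $Z\propto\theta^{-\lambda}I_\lambda(\theta)$ with $\lambda=p/2-1$.

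In (ii), shrink $\Theta$ so that $\inf\Theta>0$, and let $g$ be a member of the family with a smaller parameter. Then $Z\propto K_\lambda(\theta)$.

The Bessel functions $I_\lambda$ and $K_\lambda$ are elementary when $\lambda\in\mathbb Z+\frac12$. Otherwise their equation has Galois group $\mathrm{SL}_2$ [Kolchin, 1968], and no nonzero solution is Liouvillian. Apply Corollary 7. □

Direct generators are known for the inverse Gaussian law [Michael et al., 1976] and for half-integer $\lambda$ [Peña and Jauch, 2025]. The von Mises law on the circle is usually sampled by rejection [Best and Fisher, 1979]. Corollary 10 shows that this division is forced in our model.

The circle also illustrates (2). There $Z=I_0$ and $m=I_1/I_0$, and the Bessel Wronskian gives

$$\frac1{I_0(\theta)}=\theta\big(K_1(\theta)+mK_0(\theta)\big)=\theta\int_1^\infty\frac{(u+m)\,e^{-\theta u}}{\sqrt{u^2-1}}\,du.$$

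Once the mean $m$ is known, $1/Z$ is the integral of an elementary function.

**Remark 11.** Theorem 1 fails if exponentials, logarithms and integer parts of random quantities may be stored. Let $\theta\in(1,2)$. Truncating the series for $I_0$ gives a Kalmár elementary integer function $a(n,j)$ such that

$$r_n=2^{-n}a(n,\lfloor2^n\theta\rfloor)=1/I_0(\theta)+O(2^{-n}).$$

Every Kalmár elementary function is a fixed finite composition of addition, truncated subtraction, multiplication, integer division and powers [Mazzanti, 2002]. Take $N=\lceil-\log_2U\rceil$ with $U$ uniform. As in Rhee and Glynn [2015], the variable $r_0+2^N(r_N-r_{N-1})$ has mean $1/I_0(\theta)$. It is bounded and uses a fixed number of operations, but those operations conceal an unbounded computation.

## 5 Conclusion

For the targets and programs considered here, the knowledge needed to sample exactly at a deterministic time is the logarithmic derivative of the normalizing constant. If the setup can obtain it, a fixed number of independent trials suffices, and they can run in parallel. If it cannot, no number of steps suffices, and the same obstruction rules out bounded unbiased estimators of $1/Z$ and $Z'/Z$. Within this model, a sampler without that knowledge must accept either some error or an unbounded running time.

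We have not settled what happens when exponentials and logarithms of random quantities may be stored but integer parts and unrestricted trigonometric functions may not. Expectations then need not be holonomic, so our argument does not apply. It would be interesting to know whether the von Mises family, or the logistic regression posterior of Brown and Rosenthal [2025], can be sampled exactly in a fixed number of such steps.
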